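# Distribution-Robust Halfspace Testing: Tight Sample and Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the standard Gaussian on $\mathbb R^d$, about $\sqrt d$ random examples suffice to test whether a function is a halfspace. With no assumption on the distribution, order $d$ examples are needed. A *distribution-robust* tester, recently introduced by Chen, Ferreira Pinto, Harms and Servedio, must work under the Gaussian and remain sound under every distribution. They proved that about $d^{2/3}$ random examples are necessary and that about $d^{2/3}$ queries are sufficient. We determine both complexities for fixed accuracy $\varepsilon$. For random examples, a one-dimensional moment problem defines thresholds $\varepsilon_m=\Theta(m^{-3/2})$ such that the complexity is $\tilde\Theta(d^{2m/(2m+1)})$ whenever $\varepsilon_m<\varepsilon<\varepsilon_{m-1}$. It is therefore $d^{1-\Theta(\varepsilon^{2/3})}$, which is always sublinear but has an exponent tending to one. With queries, the complexity is $\Theta(\log d)$.

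## 1 Introduction

Property testing asks whether a model class fits the data, at a lower cost than fitting the model. Halfspaces are a basic example of such savings. Learning a halfspace in $\mathbb R^d$ takes order $d$ examples. Under the standard Gaussian, testing takes $\tilde\Theta(\sqrt d)$ random examples (Balcan et al., 2012), or a dimension-free number of queries (Matulef et al., 2010). These testers rely on the Gaussian assumption, however, and their answers carry no guarantee when it fails. Removing the assumption removes the savings: distribution-free testing takes $\Theta(d/\varepsilon)$ examples (Chen et al., 2026a) and $\tilde\Omega(d)$ queries (Chen and Patel, 2022).

Chen et al. (2026b,c) proposed an intermediate model. The tester has to succeed under the Gaussian, and its answer has to be trustworthy under every distribution. Up to logarithmic factors, they proved a lower bound of $d^{2/3}$ for random examples and an upper bound of $d^{2/3}$ for queries. This leaves two questions. Where between $d^{2/3}$ and $d$ does the sample complexity lie? Is a polynomial number of queries necessary? To our knowledge, no robust tester with $o(d)$ random examples was known.

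The obstacle is that $o(d)$ examples are too few to learn the normal vector, and too few to check that the covariance is close to the identity. We start from Stein's identity, by which $c=\mathbb E[yx]$ is parallel to the normal vector of a Gaussian halfspace. Although $c$ cannot be learned, the joint moments of $y$ and $\langle c,x\rangle$ can be estimated, and the accuracy of the estimates can be certified from the sample. Our contributions are as follows.

- We give a polynomial-time robust tester that uses $O(d^{2m/(2m+1)}\log^4 d)$ random examples whenever $\varepsilon>\varepsilon_m$.
- We prove that $\Omega(d^{2m/(2m+1)})$ examples are necessary whenever $\varepsilon<\varepsilon_{m-1}$. In particular, $\Omega(d^{4/5})$ are necessary for every $\varepsilon<1/21$.
- We show that $\varepsilon_m=\Theta(m^{-3/2})$, so the sample complexity is $d^{1-\Theta(\varepsilon^{2/3})}$.
- We give a robust tester with $O(\varepsilon^{-1}\log(d/\varepsilon))$ queries, and we prove that $\Omega(\log d)$ queries are necessary.

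Appendix A discusses related work and the origins of our tools. Complete proofs are in Appendices B–F.

## 2 Preliminaries

A halfspace is a function $h(x)=\operatorname{sign}(\langle w,x\rangle-t)$, where $\operatorname{sign}(0)=1$. Constant functions are included. An instance consists of a distribution $\mathcal D$ on $\mathbb R^d$ and a measurable $f:\mathbb R^d\to\{\pm1\}$. An example is a pair $(x,y)$ with $x\sim\mathcal D$ and $y=f(x)$. The instance is *$\varepsilon$-far* if $\mathbb P(y\ne h(x))\ge\varepsilon$ for every halfspace $h$.

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard normal variable and $\varphi$ for its density. We formalize robustness as in testable learning (Rubinfeld and Vasilyan, 2023).

**Definition 2.1.** A *robust $\varepsilon$-tester* satisfies two conditions.

- *Completeness.* If $\mathcal D=N(0,I_d)$ and $f$ is a halfspace, it accepts with probability at least $2/3$.
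- *Soundness.* On every $\varepsilon$-far instance, with arbitrary $\mathcal D$, it accepts with probability at most $1/3$.

Let $S(d,\varepsilon)$ be the least number of examples used by such a tester. Let $Q(d,\varepsilon)$ be the least total number of examples and queries when the tester may also evaluate $f$ at adaptively chosen points. Section 3.5 treats the stricter variant in which rejections must also be trustworthy.

For a finite measure $\nu$ on pairs $(y,z)\in\{\pm1\}\times\mathbb R$, put $\nu_b=\nu(\{b\}\times\cdot)$ and
$$\operatorname{err}(\nu)=\inf_h\ \nu\{y\ne h(z)\},$$
where $h$ ranges over halfspaces on $\mathbb R$. Let $\gamma^t$ be the law of $(\operatorname{sign}(G-t),G)$.

**Definition 2.2.** A probability measure $\nu$ is *$m$-dominated* by $\gamma^t$ if $\int p\,d\nu_b\le\int p\,d\gamma^t_b$ for both labels $b$ and every nonnegative polynomial $p$ of degree at most $2m$. Set
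$$\varepsilon_m=\sup\{\operatorname{err}(\nu):\ \nu\text{ is $m$-dominated by }\gamma^t\text{ for some }t\in\mathbb R\}.$$

Thus $\varepsilon_m$ is the largest classification error that moments of order at most $2m$ cannot rule out. The sequence is nonincreasing, and $\varepsilon_0=1/2$.

## 3 Methods

In Sections 3.1–3.3, $m$ and $\varepsilon$ are fixed and $d$ is sufficiently large.

### 3.1 Moment Estimator and Sample-Based Tester

Suppose that $x\sim N(0,I_d)$ and $y=\operatorname{sign}(\langle w,x\rangle-t)$, where $|w|=1$ and $t\in[-\infty,\infty]$. Stein's identity gives
$$\mathbb E[yx]=\mu_tw,\qquad \mu_t=2\varphi(t).\tag{1}$$
The joint moments of $y$ and the projection of $x$ on this vector are therefore
$$M^t_{b,j}=\mathbb E\big[\mathbf 1\{\operatorname{sign}(G-t)=b\}(\mu_tG)^j\big].$$
They are continuous in $t\in[-\infty,\infty]$, with the convention $0^0=1$. Algorithm 1 estimates these moments by multiplying projections on independent estimates of $\mathbb E[yx]$.

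> **Algorithm 1: Robust tester from examples**
>
> **Input:** $m\ge1$ and the constant $\eta=\eta(m,\varepsilon)$ of Lemma B.1. Set
> $$\lambda=\log d,\qquad n=\lceil\lambda^4d^{2m/(2m+1)}\rceil,\qquad B=\lambda\sqrt d,\qquad A=\lambda B/\sqrt n .$$
> Draw independent batches $U=(x_i,y_i)_{i\le n}$, $U'=(x_i',y_i')_{i\le n}$ and $V_1,\dots,V_{2m}$, each of $n$ examples.
>
> 1. Reject if some example has $|x|^2>2d$, or if two different draws have $|\langle x,x'\rangle|>B$.
> 2. Reject if $\big|\frac1n\sum_{(x,y)\in V_1}\langle x_i,x\rangle\langle x_i',x\rangle\big|>n/\lambda$ for some $i$.
> 3. Compute $\hat c_l=\frac1n\sum_{(x,y)\in V_l}yx$ for each $l$. Reject if $|\langle\hat c_1,x_i\rangle|>A$ for some $i$.
> 4. For $b=\pm1$ and $0\le j\le2m$, compute
> $$\hat M_{b,j}=\frac1n\sum_{i=1}^n\mathbf 1\{y_i=b\}\prod_{l=1}^j\langle\hat c_l,x_i\rangle .$$
> Accept if and only if some $t\in[-\infty,\infty]$ satisfies $|\hat M_{b,j}-M^t_{b,j}|\le\eta$ for all $b,j$.

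By continuity, the search over $t$ can be restricted to a finite grid depending only on $m$ and $\eta$. The algorithm then uses $O(n^2d)$ arithmetic operations.

**Theorem 3.1 (Upper bound).** *If $m\ge1$ and $\varepsilon>\varepsilon_m$, then Algorithm 1 is a robust $\varepsilon$-tester for all large $d$. Hence*
$$S(d,\varepsilon)=O\big(d^{2m/(2m+1)}\log^4d\big).$$

**Proof sketch of Theorem 3.1.** Under the Gaussian, each factor $\langle\hat c_l,x_i\rangle$ has variance about $d/n$. The highest moment estimate thus has variance about $(d/n)^{2m}/n$, which determines $n$. Under an arbitrary distribution, Step 1 lets us replace inner products by a bounded kernel, and it certifies that the resulting score is nearly linear. Steps 2 and 3 certify that the moment estimates concentrate. If Step 4 accepts, a threshold on the linear score has error below $\varepsilon$. The full proof is in Appendix B.

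### 3.2 Matching Lower Bound

**Theorem 3.2 (Lower bound).** *If $m\ge1$ and $0<\varepsilon<\varepsilon_{m-1}$, then*
$$S(d,\varepsilon)=\Omega\big(d^{2m/(2m+1)}\big).$$

**Proof sketch of Theorem 3.2.** Along a random direction we hide a law that matches $\gamma^t$ up to order $2m-1$ and has error above $\varepsilon$. The direction is already detectable under both hypotheses from $O(\sqrt d)$ examples, so we cannot compare them with pure noise. Instead we interpolate between them and bound the Fisher information along the path. A leave-one-out inequality (Lemma C.3) bounds it by $6n$ times the information in one example when the hidden coordinates of $2n$ others are revealed. That quantity is of order $(n/d)^{2m}$. The full proof is in Appendix C.

### 3.3 Dependence of the Exponent on the Accuracy

**Theorem 3.3 (Thresholds).** *For every $m\ge1$, we have $\frac1{21}m^{-3/2}\le\varepsilon_m\le7m^{-3/2}$.*

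The proof is in Appendix D. Together, the three theorems give the sample complexity.

**Corollary 3.4.** *Let $\varepsilon\in(0,1/2)$ differ from every threshold, and let $m$ be the least index with $\varepsilon_m<\varepsilon$. Then $S(d,\varepsilon)=\tilde\Theta(d^{2m/(2m+1)})$. Moreover, there are absolute constants $c_1,c_2>0$ such that, for every $\varepsilon\in(0,1/2)$ and all $d\ge d_0(\varepsilon)$,*
$$d^{\,1-c_1\varepsilon^{2/3}}\le S(d,\varepsilon)\le d^{\,1-c_2\varepsilon^{2/3}}.$$

The first claim is immediate. For the second, use Theorem 3.2 with $m=\lceil(21\varepsilon)^{-2/3}\rceil$ and Theorem 3.1 with $m=\lfloor(7/\varepsilon)^{2/3}\rfloor+1$.

### 3.4 Extension to Testers with Queries

Bisection converts queries to $f$ into evaluations of a real-valued function $F$, which is nearly affine when $f$ is a halfspace. We test $F$ for approximate linearity. We then use local differences of $F$ to predict the labels of examples from $\mathcal D$.

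> **Algorithm 2: Robust tester with queries**
>
> **Input:** $\varepsilon$. Set $K=\lceil300/\varepsilon\rceil$, $P=100dK^2$, $\rho=0.01/P$ and $\alpha=\rho/(100dP^2)$.
>
> 1. Draw $K$ examples. Accept if their labels all agree. Otherwise choose a positive point $x_+$ and a negative point $x_-$ among them, and set $v=x_+-x_-$.
> 2. Define $F(u)$ by bisection on $[-3P^2,3P^2]$. At midpoint $s$, keep the upper half if $f(u-sv)=1$ and the lower half otherwise. Return the midpoint once the length is at most $\alpha/4$.
> 3. Repeat $K$ times: draw independent $g,g'\sim N(0,I_d)$ and an example $(x,y)$. Reject if either
>    - (a) $|F(g)-F(g')-F(g-g')+F(0)|>\alpha$, or
>    - (b) $|x|>P$ or $y\big(F(0)+[F(g+\rho x)-F(g)]/\rho\big)\le0.4/P^2$.
> 4. Accept.

**Theorem 3.5 (Queries).** *For all $d$ and $\varepsilon\in(0,1/2)$, Algorithm 2 is a robust $\varepsilon$-tester with error probability at most $0.1$, and so $Q(d,\varepsilon)=O(\varepsilon^{-1}\log(d/\varepsilon))$. For fixed $\varepsilon<1/2$ and large $d$, we also have $Q(d,\varepsilon)\ge\frac15\log_2d$.*

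The proof is in Appendix E.

### 3.5 Extension to Testers That May Abstain

An *abstaining tester* outputs accept, reject or abstain. The correct answer is to accept a halfspace and to reject an $\varepsilon$-far instance. Under the Gaussian, the tester must give the correct answer with probability at least $2/3$. Under any distribution, it may give the opposite answer with probability at most $1/3$.

**Proposition 3.6.** *For fixed $\varepsilon\in(0,1/2)$, abstaining testers have query complexity $\Theta(\log d)$ and sample complexity $\Theta(d)$.*

So $o(d)$ random examples can certify that a halfspace fits Gaussian data, but they cannot in general certify that none fits. The proof is in Appendix F.

## 4 Conclusion

At fixed accuracy, distribution-robust halfspace testing takes $d^{1-\Theta(\varepsilon^{2/3})}$ random examples or $\Theta(\log d)$ queries. Outside a countable set of accuracies, a one-dimensional moment problem gives the exact exponent of the sample complexity.

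**Limitations and Future Work.** The sample bounds differ by a factor $\log^4d$, and we do not determine the exact exponent when $\varepsilon$ equals a threshold. The constant $\eta$ comes from a compactness argument, so the sample bounds do not cover $\varepsilon$ shrinking with $d$. The optimal joint dependence of the query complexity on $d$ and $\varepsilon$ also remains open.

---

# Appendix

## A Related Work and Discussion

**Halfspace testing.** The Gaussian testers of Matulef et al. (2010) and Balcan et al. (2012) estimate $\mathbb Ey$ and $|\mathbb E[yx]|^2$. In our terms, they use moments of orders zero and one. Harms (2019) extended this approach to rotation-invariant distributions. Distribution-free lower bounds are due to Blais et al. (2021), Chen and Patel (2022) and Chen et al. (2026a). The closest work is Chen et al. (2026c), whose sample lower bound has the exponent of the case $m=1$ of Theorem 3.2.

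**Moment methods.** Rubinfeld and Vasilyan (2023) and Gollakota et al. (2023) obtain soundness by checking multivariate moments, using more than $d$ examples. Kong and Valiant (2018) estimate the quality of a linear fit from sublinear data through products of inner products. They obtain exponents that approach one as the accuracy improves, under assumptions on the covariates. Truncated averages based on Stein's identity are used for index estimation by Yang et al. (2017) and Kang et al. (2026). We truncate inner products rather than coordinates, and we certify the variance bounds from the data. Bounding mass by squared polynomials, as in Appendix D, is the classical method of Christoffel functions (Szegő, 1975).

**Lower bounds.** Hiding a moment-matched law along a random direction is the construction of Diakonikolas et al. (2017). Lemma C.3 turns it into a sharp information-theoretic bound in our setting. Its proof combines a leave-one-out covariance calculation, of the kind used for stable algorithms (Feldman and Vondrák, 2018), with the pigeonhole step of pinning arguments (Montanari, 2008). The comparison of a Gaussian with its restriction to a random hyperplane, used in Appendix F, appears in De et al. (2023).

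**Linearity testing.** The self-correction argument in Appendix E follows Blum et al. (1993). Real-domain and approximate versions were developed by Fleming and Yoshida (2020) and Arora et al. (2023). We prove the version that we need.

## B Proof of Theorem 3.1

Throughout this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $m$ and $\varepsilon$ fixed. They are uniform over all instances.

### B.1 Useful Lemmas

**Lemma B.1.** *Let $m\ge1$ and $\varepsilon>\varepsilon_m$. There is $\eta\in(0,1)$ with the following property. Suppose that a probability measure $\nu$ and some $t\in[-\infty,\infty]$ satisfy $|\int z^jd\nu_b-M^t_{b,j}|\le2\eta$ for all $b$ and $0\le j\le2m$. Then some halfspace $h$ on $\mathbb R$ satisfies*
$$\nu\{(y,z):\ h(z')\ne y\text{ for some }z'\in[z-\eta,z+\eta]\}\le\varepsilon-\eta .$$

*Proof.* Otherwise there are counterexamples $(\nu^{(i)},t_i)$ for a sequence $\eta_i\to0$. Their second moments are bounded. After passing to a subsequence, $\nu^{(i)}$ converges weakly to a probability measure $\nu$, and $t_i\to t\in[-\infty,\infty]$. For every nonnegative polynomial $p$ of degree at most $2m$,
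$$\int p\,d\nu_b\le\liminf_i\int p\,d\nu^{(i)}_b=\mathbb E\big[\mathbf 1\{\operatorname{sign}(G-t)=b\}\,p(\mu_tG)\big].$$
If $t$ is infinite, taking $p=1$ shows that $\nu$ has only one label, so $\operatorname{err}(\nu)=0$. If $t$ is finite, the image of $\nu$ under $z\mapsto z/\mu_t$ is $m$-dominated by $\gamma^t$. In both cases $\operatorname{err}(\nu)<\varepsilon$.

Choose $h$ with $\nu\{y\ne h(z)\}<\varepsilon$. If $h$ has a jump point $z_0$, we can move it slightly into the negative side of $h$ so that it is not an atom and the inequality still holds. For small $r>0$, the closed set $E=\{y\ne h(z)\}\cup\{|z-z_0|\le r\}$ then has $\nu(E)<\varepsilon$. If $h$ is constant, omit the second set.

By weak convergence, $\limsup_i\nu^{(i)}(E)<\varepsilon$. Hence $h$ satisfies the conclusion for $\nu^{(i)}$ when $i$ is large, a contradiction. ∎

We now fix an instance. Call $x$ *short* if $|x|^2\le2d$. Call a pair $(x,x')$ *good* if both points are short and $|\langle x,x'\rangle|\le B$, and *bad* otherwise. Define
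$$\kappa(x,x')=\langle x,x'\rangle\mathbf 1\{(x,x')\text{ is good}\}.$$
With $(x'',y'')$ denoting a fresh example, put
$$g(x)=\mathbb E[y''\kappa(x,x'')],\qquad \Gamma(x,x')=\mathbb E[\kappa(x,x'')\kappa(x',x'')].$$
Let $T_l(x)$ be the empirical version of $g(x)$ on $V_l$. Let $\hat\Gamma_i$ be the empirical version of $\Gamma(x_i,x_i')$ on $V_1$. When Step 1 passes, $\langle\hat c_l,x_i\rangle=T_l(x_i)$, and the average in Step 2 equals $\hat\Gamma_i$.

Let $\mathcal E$ be the event that, for every $i\le n$,
$$|T_1(x_i)-g(x_i)|\le A/2\quad\text{and}\quad|\hat\Gamma_i-\Gamma(x_i,x_i')|\le n/(2\lambda).$$
Since $|\kappa|\le B$ and $n^3\ge\lambda^{12}d^2$, Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le2ne^{-\lambda^2/8}+2ne^{-\lambda^6/8}=o(1).\tag{2}$$
We also record that $A^2=(1+o(1))d^{1/(2m+1)}$ and $A^{4m}/n\le\lambda^{-4}$.

**Lemma B.2.** *If Step 1 passes with probability at least $1/3$, then there is $c\in\mathbb R^d$ with $\mathbb P(|g(x)-\langle c,x\rangle|>\eta)=o(1)$.*

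*Proof.* Let $H$ be the set of $x$ for which $\mathbb P_{x'}((x,x')\text{ is bad})>3/n$. It contains every point that is not short.

Suppose that $\mathcal D(H)>3/n$. Then, except with probability $2e^{-3}<1/3$, the batch $U$ contains a point of $H$ and $U'$ contains a bad partner for the first such point. This contradicts the hypothesis, so $\mathcal D(H)\le3/n$.

Let $p$ be the probability that an independent pair is bad and has both points outside $H$. Let $Z$ count such pairs in $U\times U'$. Then $\mathbb EZ=n^2p$. Two of the indicators that share a point have covariance at most $3p/n$, so
$$\operatorname{Var}Z\le n^2p+2n^3\cdot3p/n=7n^2p .$$
Since $\mathbb P(Z=0)\ge1/3$, Chebyshev's inequality yields $p\le21/n^2$.

Take $c=\mathbb E[yx\mathbf 1\{x\notin H\}]$. For $x\notin H$,
$$|g(x)-\langle c,x\rangle|\le B\,\mathcal D(H)+2d\,\mathbb P_{x'}\big((x,x')\text{ is bad},\ x'\notin H\big).$$
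The integral of the right side over $x\notin H$ is at most $3B/n+42d/n^2=o(1)$. Markov's inequality and $\mathcal D(H)=o(1)$ complete the proof. ∎

Put $J(x)=\mathbf 1\{|g(x)|\le2A\}$ and define
$$\tilde M_{b,j}=\frac1n\sum_i\mathbf 1\{y_i=b\}J(x_i)\prod_{l\le j}T_l(x_i),\qquad M_{b,j}=\mathbb E[\mathbf 1\{y=b\}J(x)g(x)^j].$$
Let $\bar M=M_{1,2m}+M_{-1,2m}$. If $\mathcal E$ holds and Steps 1 and 3 pass, then every $J(x_i)$ equals one. In that case
$$\hat M_{b,j}=\tilde M_{b,j}\quad\text{for all }b,j.\tag{3}$$

**Lemma B.3.** *Suppose that independent $x,x'\sim\mathcal D$ satisfy*
$$\mathbb P\big(|\Gamma(x,x')|>2n/\lambda\big)\le2/n.\tag{4}$$
*Then, with probability $1-o(1)$, we have $|\tilde M_{b,j}-M_{b,j}|\le\lambda^{-1/3}(1+\bar M)$ for all $b$ and $j\le2m$.*

*Proof.* The batches are independent, so $\mathbb E\tilde M_{b,j}=M_{b,j}$. For fixed $x,x'$, write $g=g(x)$ and $g'=g(x')$. Then
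$$\mathbb E[T_l(x)T_l(x')]=gg'+R,\qquad R=\frac{\Gamma(x,x')-gg'}n .$$
Here $R$ is the covariance of two variables with variances at most $B^2/n$, so $|R|\le A^2$. If $J(x)=J(x')=1$, it follows that $|gg'+R|\le5A^2$. Separating diagonal and off-diagonal terms gives
$$\operatorname{Var}\tilde M_{b,j}\le\frac{(5A^2)^{2m}}n+\mathbb E\Big[J(x)J(x')\,\big|(gg'+R)^j-(gg')^j\big|\Big].$$
The first term is $O(\lambda^{-4})$. By (4), so is the contribution to the second term from pairs with $|\Gamma|>2n/\lambda$.

On the remaining pairs with $J(x)J(x')=1$, we have $|R|\le2/\lambda+4A^2/n\le3/\lambda\le1$. The mean value theorem gives
$$\big|(gg'+R)^j-(gg')^j\big|\le\frac{6m}{\lambda}(1+|g|)^{2m}(1+|g'|)^{2m}.$$
Therefore $\operatorname{Var}\tilde M_{b,j}=O((1+\bar M)^2/\lambda)$. Apply Chebyshev's inequality and a union bound over $b,j$. ∎

### B.2 Proof of Theorem 3.1

**Completeness.** Let the instance be a Gaussian halfspace with parameters $w,t$ as in (1). A point fails to be short with probability at most $e^{-d/8}$. For short $x$,
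$$\mathbb P_{x'}((x,x')\text{ is bad})\le e^{-d/8}+2e^{-\lambda^2/4},$$
which is smaller than every inverse power of $d$. So Step 1 passes with probability $1-o(1)$. By (1) and Cauchy–Schwarz, uniformly over short $x,x'$,
$$g(x)=\mu_t\langle w,x\rangle+o(1),\qquad\Gamma(x,x')=\langle x,x'\rangle+o(1).$$

Good pairs thus have $|\Gamma|\le B+1\le n/(2\lambda)$. This proves (4), and by (2) it shows that Step 2 passes with probability $1-o(1)$. With probability $1-o(1)$ we also have $\max_i|g(x_i)|\le\lambda\le A/2$, so Step 3 passes.

The formula for $g$, the fact that $g=0$ at points that are not short, and Gaussian tail bounds give $M_{b,j}=M^t_{b,j}+o(1)$. By (3) and Lemma B.3, Step 4 accepts with probability $1-o(1)$.

**Soundness.** Suppose that the algorithm accepts an instance with probability greater than $1/3$. We show that the instance is not $\varepsilon$-far.

If it accepts and $\mathcal E$ holds, then all $n$ independent pairs $(x_i,x_i')$ have $|\Gamma|\le2n/\lambda$. This has probability at least $1/3-o(1)>e^{-2}$, so (4) holds.

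By (2), (3) and Lemma B.3, there is therefore an accepting outcome on which
$$|\hat M_{b,j}-M_{b,j}|\le\lambda^{-1/3}(1+\bar M)\quad\text{for all }b,j.$$
Let $t$ be the value found in Step 4 on this outcome. Taking $j=2m$ gives $\bar M\le O(1)+2\lambda^{-1/3}(1+\bar M)$, so $\bar M=O(1)$. Consequently
$$|M_{b,j}-M^t_{b,j}|\le\eta+o(1).$$
Since $\hat M_{1,0}+\hat M_{-1,0}=1$, we also obtain $\mathbb P(J(x)=0)=o(1)$.

The law of $(y,J(x)g(x))$ thus satisfies the hypothesis of Lemma B.1. Let $h$ be the halfspace from that lemma and $c$ the vector from Lemma B.2. Then
$$\mathbb P\big(y\ne h(\langle c,x\rangle)\big)\le\varepsilon-\eta+\mathbb P(J(x)=0)+\mathbb P(|g(x)-\langle c,x\rangle|>\eta)<\varepsilon$$
for large $d$. Since $x\mapsto h(\langle c,x\rangle)$ is a halfspace, the instance is not $\varepsilon$-far. ∎

## C Proof of Theorem 3.2

In this appendix, $C$ denotes constants that depend only on $m$ and $\varepsilon$.

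### C.1 Useful Lemmas

**Lemma C.1.** *Let $\Lambda$ be a linear functional on polynomials of degree at most $k$. Suppose that $\Lambda(p)>0$ for every nonzero $p$ that is nonnegative on $\mathbb R$. Then $\Lambda(p)=\int p(z)u(z)\,dz$ for some bounded, compactly supported $u\ge0$.*

*Proof.* Functionals with such a representation form a convex cone in a finite-dimensional space. If $\Lambda$ lies outside it, separation gives a nonzero $p$ with $\Lambda(p)\le0\le\int pu$ for all such $u$. The second inequality forces $p\ge0$, and the first then contradicts the hypothesis. ∎

**Lemma C.2.** *If $\varepsilon<\varepsilon_{m-1}$, there are $t\in\mathbb R$, $a>0$ and a bounded function $r_1(b,z)\ge a$ such that $\nu^*_b(dz)=r_1(b,z)\varphi(z)dz$ satisfies*
$$\operatorname{err}(\nu^*)>\varepsilon,\qquad\int z^jd\nu^*_b=\int z^jd\gamma^t_b\quad(b=\pm1,\ 0\le j\le2m-1).$$

*Proof.* Choose $\nu$ that is $(m-1)$-dominated by some $\gamma^t$ and has $\operatorname{err}(\nu)>\varepsilon$. Restrict it to $|z|\le L$ and multiply it by $1-\delta$. For large $L$ and small $\delta>0$, the resulting measure $\nu'$ still has $\operatorname{err}(\nu')>\varepsilon$.

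A nonnegative polynomial of degree at most $2m-1$ has degree at most $2m-2$. Every nonzero such $p$ therefore satisfies
$$\int p\,d\gamma^t_b-\int p\,d\nu'_b\ge\delta\int p\,d\gamma^t_b>0.$$
Put $\nu''_b=\nu'_b*\mathrm{Unif}[-a,a]+aN(0,1)$. Its moments converge to those of $\nu'_b$ as $a\to0$. The nonnegative polynomials of degree at most $2m-1$ with unit coefficient norm form a compact set. Hence, for small $a$, the functional $p\mapsto\int p\,d\gamma^t_b-\int p\,d\nu''_b$ satisfies the hypothesis of Lemma C.1 with $k=2m-1$.

Let $u_b$ represent this functional, and set $\nu^*_b=\nu''_b+u_b(z)dz$. The moments match, and the density relative to $\varphi$ is bounded and at least $a$. Adding mass cannot decrease $\operatorname{err}$. Neither can convolving both parts with the same law, because halfspaces are closed under translation. Thus $\operatorname{err}(\nu^*)\ge\operatorname{err}(\nu')>\varepsilon$. ∎

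In the next lemma, $o_i$ is the observed part of a record and $z_i$ is its hidden part.

**Lemma C.3 (Leave-one-out inequality).** *Let the records $(o_i,z_i)$, $i\ge0$, be i.i.d. conditionally on a random variable $w$. Let $\xi_i=\xi(o_i,z_i)$ be square-integrable with $\mathbb E[\xi_i\mid w]=0$. Define*
$$I_l=\mathbb E\Big[\mathbb E\big[\xi_0\mid o_0,(o_i,z_i)_{1\le i\le l}\big]^2\Big].$$
*Then*
$$\mathbb E\bigg[\mathbb E\Big[\sum_{i=1}^n\xi_i\ \Big|\ o_1,\dots,o_n\Big]^2\bigg]\le6nI_{2n}.$$

*Proof.* The sequence $I_l$ is nonnegative and nondecreasing. So some $N\in\{n+1,\dots,2n\}$ has $I_{N-1}-I_{N-2}\le I_{2n}/n$.

Let $\mathcal F_i$ be generated by the full records $1,\dots,N$ other than record $i$. Let $\mathcal F_{ij}$ omit both $i$ and $j$. For $i\ne j$, set
$$\psi_i=\mathbb E[\xi_i\mid o_i,\mathcal F_i],\qquad\psi_{ij}=\mathbb E[\xi_i\mid o_i,\mathcal F_{ij}].$$
For $i>n$ we have $\mathbb E[\xi_i\mid o_1,\dots,o_n]=0$. By the tower property,
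$$\mathbb E\Big[\sum_{i=1}^n\xi_i\ \Big|\ o_1,\dots,o_n\Big]=\mathbb E\Big[\sum_{i=1}^N\psi_i\ \Big|\ o_1,\dots,o_n\Big].$$
By Jensen's inequality it suffices to bound $\mathbb E(\sum_i\psi_i)^2$. The diagonal terms equal $I_{N-1}$.

For the other terms, note that $\mathbb E[\psi_j\mid\mathcal F_j]=\mathbb E[\xi_j\mid\mathcal F_j]=0$, while $\psi_{ij}$ is $\mathcal F_j$-measurable. So $\mathbb E\psi_{ij}\psi_j=0$, and likewise $\mathbb E\psi_i\psi_{ji}=0$. Hence
$$\mathbb E\psi_i\psi_j=\mathbb E[(\psi_i-\psi_{ij})(\psi_j-\psi_{ji})]-\mathbb E\psi_{ij}\psi_{ji}.$$
Given $w$ and $\mathcal F_{ij}$, the variables $\psi_{ij}$ and $\psi_{ji}$ are i.i.d., so $\mathbb E\psi_{ij}\psi_{ji}\ge0$. Also, $\psi_{ij}$ is a conditional expectation of $\psi_i$, so $\mathbb E(\psi_i-\psi_{ij})^2=I_{N-1}-I_{N-2}$. Cauchy–Schwarz now gives $\mathbb E\psi_i\psi_j\le I_{2n}/n$. The total is at most $(N+N^2/n)I_{2n}\le6nI_{2n}$. ∎

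### C.2 Proof of Theorem 3.2

**Step 1: Interpolation.** Take $t,a,r_1$ from Lemma C.2. Set
$$r_0(b,z)=\mathbf 1\{\operatorname{sign}(z-t)=b\},\qquad\Delta=r_1-r_0,\qquad r_s=r_0+s\Delta\ge sa\quad(0\le s\le1).$$
Under $\mathbb P_s$, draw $w$ uniformly from the unit sphere. Given $w$, draw i.i.d. pairs $o_i=(x_i,y_i)$ with density $r_s(y,\langle w,x\rangle)$ relative to the product of $N(0,I_d)$ and counting measure. Put $z_i=\langle w,x_i\rangle$.

Given $w$, the pair $(y_i,z_i)$ has law $(1-s)\gamma^t+s\nu^*$. The component of $x_i$ orthogonal to $w$ is an independent standard Gaussian. In particular, $\mathbb P_0$ is a mixture of Gaussian halfspace instances.

For $s>0$, let $\xi_i=(\Delta/r_s)(y_i,z_i)$. It is bounded and has mean zero given $w$. The density $L_s$ of $(o_1,\dots,o_n)$ is a polynomial in $s$, and
$$\frac{\partial_sL_s}{L_s}=\mathbb E_s\Big[\sum_{i=1}^n\xi_i\ \Big|\ o_1,\dots,o_n\Big].$$
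Let $\mathrm{TV}_n$ be the total variation distance between the laws of these observations under $\mathbb P_0$ and $\mathbb P_1$. By Cauchy–Schwarz and Lemma C.3,
$$\mathrm{TV}_n\le\frac12\int_0^1\mathbb E_s\Big|\frac{\partial_sL_s}{L_s}\Big|\,ds\le\frac12\int_0^1\sqrt{6nI_{2n}(s)}\,ds.\tag{5}$$

**Step 2: Information in one example.** Let $l\le d/2$, and let $\pi$ be the conditional law of $w$ given $l$ full records. A fresh observation $(x,y)$ has conditional density $\int r_s(y,\langle w,x\rangle)\,d\pi\ge sa$. By Bayes' rule, the conditional mean of its $\xi$ is
$$\frac{\int\Delta(y,\langle w,x\rangle)\,d\pi(w)}{\int r_s(y,\langle w,x\rangle)\,d\pi(w)}.$$
If $w,w'$ are independent draws from $\pi$, it follows that
$$I_l(s)\le\frac1{sa}\sum_b\mathbb E\ \mathbb E_{x\sim N(0,I)}\big[\Delta(b,\langle w,x\rangle)\,\Delta(b,\langle w',x\rangle)\big].$$
Let $\hat\Delta_{b,j}$ be the coefficients of the bounded function $\Delta(b,\cdot)$ in the orthonormal Hermite basis. The inner expectation equals $\sum_j\hat\Delta_{b,j}^2\langle w,w'\rangle^j$. By moment matching, $\hat\Delta_{b,j}=0$ for $j<2m$. Hence
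$$I_l(s)\le\frac Cs\,\mathbb E\langle w,w'\rangle^{2m}.\tag{6}$$

**Step 3: The overlap.** Let $\Pi$ project onto the span of $x_1,\dots,x_l$. Given these points, revealing $z=(z_1,\dots,z_l)$ is equivalent to revealing $\Pi w$. The likelihood of the observations depends on $w$ only through $\Pi w$. Under $\pi$, the component $(I-\Pi)w$ is therefore uniform on a sphere in a space of dimension $d-l$. Thus
$$|\langle w,w'\rangle|\le|\Pi w|^2+|\langle\theta,\theta'\rangle|,$$
where $\theta,\theta'$ are independent uniform unit vectors in that space. They satisfy $\mathbb E\langle\theta,\theta'\rangle^{2m}\le Cd^{-m}$.

The Gram matrix of $x_1,\dots,x_l$ is $zz^\top+W$, where $W$ is an $l\times l$ Wishart matrix with $d-1$ degrees of freedom, independent of $z$. So
$$|\Pi w|^2=z^\top(zz^\top+W)^{-1}z\le z^\top W^{-1}z .$$
For fixed $z\ne0$, the ratio $|z|^2/(z^\top W^{-1}z)$ has the $\chi^2_{d-l}$ law (Muirhead, 1982). Since $r_s$ is bounded uniformly in $s$, we have $\mathbb E|z|^{4m}\le Cl^{2m}$. It follows that $\mathbb E|\Pi w|^{4m}\le C(l/d)^{2m}$ for large $d$.

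Substitute these bounds into (6) and (5). Because $s^{-1/2}$ is integrable, for $n\le d/4$ we obtain
$$\mathrm{TV}_n\le C\sqrt{n^{2m+1}d^{-2m}+nd^{-m}} .$$
This is at most $1/10$ when $n\le c_0d^{2m/(2m+1)}$, for a small $c_0>0$ and large $d$.

**Step 4: Reduction to deterministic labels.** Fix $w$ under $\mathbb P_1$. Conditioning on the component of $x$ orthogonal to $w$ turns any halfspace into a halfspace in $z$. Every halfspace thus has error at least $\operatorname{err}(\nu^*)>\varepsilon$.

Draw $N$ independent labeled points from this law. They are almost surely distinct. Let $\mathcal D$ be uniform on them, and let $f$ give them their labels and equal $1$ elsewhere. As $N\to\infty$, the Vapnik–Chervonenkis theorem shows that this instance is $\varepsilon$-far with probability tending to one. Averaged over the construction, $n$ examples from it are within $n^2/N$ in total variation of $n$ independent draws from the original law.

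A robust tester therefore accepts with probability at most $1/3$ under $\mathbb P_1$ and at least $2/3$ under $\mathbb P_0$. This is impossible when $\mathrm{TV}_n\le1/10$. ∎

## D Proof of Theorem 3.3

The Legendre polynomials $P_j$ are orthogonal on $[-1,1]$, with $P_j(1)=1$ and $\int_{-1}^1P_j^2=2/(2j+1)$. They satisfy $P_j(u)\ge1$ for $u\ge1$, and $|P_j(u)|\le(2|u|)^j$ for $|u|\ge1$ (Szegő, 1975). Expanding in this basis and applying Cauchy–Schwarz shows that every polynomial $r$ of degree at most $k$ satisfies
$$r(0)^2\le\frac{(k+1)^2}L\int_0^Lr(z)^2dz.\tag{7}$$

**Upper bound.** Let $\nu$ be $m$-dominated by $\gamma^t$. If $|t|>\sqrt m$, a constant classifier has error at most $e^{-m/2}\le7m^{-3/2}$. Otherwise define
$$q(z)=\frac1{(m+1)^2}\sum_{j=0}^m(2j+1)P_j\Big(1-\frac{z-t}{4\sqrt m}\Big).$$
Then $q\ge1$ on $(-\infty,t]$. Since $\varphi\le0.4$,
$$\int_t^{t+8\sqrt m}q^2\varphi\le0.4\cdot4\sqrt m\cdot\frac2{(m+1)^2}\le3.2\,m^{-3/2}.$$
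For $z\ge t+8\sqrt m\ge7\sqrt m$, we have $q(z)^2\le(z^2/m)^m\le e^{z^2/4}$. This range contributes at most $e^{-12m}$ to $\int q^2\varphi$. Domination now gives
$$\nu_1((-\infty,t])\le\int q^2d\nu_1\le\int_t^\infty q^2\varphi\le3.3\,m^{-3/2}.$$
By reflection, the same bound holds for $\nu_{-1}([t,\infty))$. The classifier $\operatorname{sign}(z-t)$ therefore has error at most $7m^{-3/2}$.

**Lower bound.** Let $q$ have degree at most $m$. Apply (7) with $L=2\sqrt m$ to $r(z)=q(z)(1-z^2/(4m))^m$. Since $(1-z^2/(4m))^{2m}\le e^{-z^2/2}$ on $[0,L]$,
$$q(0)^2\le8\sqrt{2\pi}\,m^{3/2}\int_0^\infty q^2\varphi .$$
Every nonnegative polynomial is a sum of squares, and $8\sqrt{2\pi}<21$. With $a=m^{-3/2}/21$, the functional $p\mapsto\int_0^\infty p\varphi-ap(0)$ thus satisfies the hypothesis of Lemma C.1 with $k=2m$.

Let $u$ represent it. Set $\nu_1=a\delta_0+u(z)dz$, and let $\nu_{-1}$ be its reflection. Then $\nu$ matches $\gamma^0$ up to order $2m$, so it is an $m$-dominated probability measure. Each label has mass $a$ at zero, so $\operatorname{err}(\nu)\ge a$. ∎

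## E Proof of Theorem 3.5

### E.1 Useful Lemma

**Lemma E.1.** *Let $F:\mathbb R^d\to\mathbb R$ be bounded and measurable. Suppose that check (a) of Algorithm 2 rejects with probability at most $0.01$. Then there is a linear function $L$ such that, for every $|u|\le0.01$,*
$$\mathbb P_g\big(|F(g+u)-F(g)-L(u)|\le38d\alpha\big)\ge0.97 .$$

*Proof.* Write $r=0.01$ and $D_u(g)=F(g+u)-F(g)$. For $|u|\le r$, the laws of $g+u$ and $g$ are within $0.005$ in total variation. So both $(g,g')$ and $(g+u,g'+u)$ pass check (a) with probability at least $0.97$. The two pairs have the same difference, and subtracting the two checks gives $|D_u(g)-D_u(g')|\le2\alpha$.

Fixing a suitable $g'$ for each $u$, we obtain a bounded function $L_0$ on the ball of radius $r$ with
$$\mathbb P_g\big(|D_u(g)-L_0(u)|\le2\alpha\big)\ge0.97.$$
Suppose that $u$, $u'$ and $u+u'$ lie in the ball. We have $D_{u+u'}(g)=D_u(g)+D_{u'}(g+u)$. With positive probability, all three terms are within $2\alpha$ of the corresponding values of $L_0$. Hence
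$$|L_0(u+u')-L_0(u)-L_0(u')|\le\beta:=6\alpha.\tag{8}$$

Fix a coordinate vector $e_i$. For $s\in[-1,1]$, let $\chi(s)=L_0(sre_i)-sL_0(re_i)$. This function obeys (8), with $\chi(1)=0$ and $|\chi(0)|\le\beta$. Put $H=\sup_{[0,1]}|\chi|<\infty$.

For $0\le s\le1/2$, comparison with $\chi(2s)$ gives $|\chi(s)|\le(H+\beta)/2$. For $s>1/2$, we have $|\chi(s)|\le|\chi(1-s)|+\beta$. Thus $H\le H/2+3\beta/2$, so $H\le3\beta$. Applying (8) to $s$ and $-s$ then gives $|\chi|\le5\beta$ on $[-1,1]$.

Set $L(u)=\sum_iu_iL_0(re_i)/r$. Adding the coordinates of $u$ one at a time stays inside the ball, so $|L_0(u)-L(u)|\le6d\beta=36d\alpha$. The claim follows. ∎

### E.2 Proof of Theorem 3.5

Each evaluation of $F$ takes $O(\log(d/\varepsilon))$ queries, and there are $O(1/\varepsilon)$ evaluations.

**Completeness.** Constant functions are accepted in Step 1. Otherwise let $f(x)=\operatorname{sign}(\langle w,x\rangle-t)$ with $|w|=1$. By Markov's inequality and the bound on the Gaussian density, the following hold together with probability at least $0.9$:

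- All $4K$ Gaussian vectors drawn have norm at most $P$.
- The projections of the first $K$ examples on $w$ are pairwise at least $1/P$ apart.
- Each of the last $K$ examples has $|\langle w,x\rangle-t|\ge1/P$.

Assume these events and suppose that Step 1 does not accept. Then $|t|\le P$ and $1/P\le\langle w,v\rangle\le2P$. Define the affine function
$$F^*(u)=\frac{\langle w,u\rangle-t}{\langle w,v\rangle}.$$
We have $f(u-sv)=1$ exactly when $s\le F^*(u)$. Every point at which $F$ is evaluated has norm at most $2P$. At these points $|F^*|\le3P^2$, and so $|F-F^*|\le\alpha/4$.

Check (a) therefore passes. The quantity in check (b) is at least $yF^*(x)-\alpha/\rho\ge0.49/P^2$, so check (b) passes too.

**Soundness.** Let the instance be $\varepsilon$-far. Each label has probability at least $\varepsilon$, so Step 1 accepts with probability at most $2e^{-300}$. Fix $v$, which fixes the bounded function $F$. If check (a) rejects with probability above $0.01$, all rounds pass with probability at most $e^{-3}$.

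Otherwise take $L$ from Lemma E.1 and let $h(x)=\operatorname{sign}(F(0)+L(x))$. An example has $y\ne h(x)$ with probability at least $\varepsilon$. If such an example has $|x|>P$, it causes rejection. If it has $|x|\le P$, then $|\rho x|\le0.01$. With probability at least $0.97$, the quantity in check (b) is then at most $38d\alpha/\rho=0.38/P^2$.

Each round thus rejects with probability at least $0.97\varepsilon$. In either case, the total acceptance probability is below $0.1$.

**Lower bound.** Suppose that a tester uses $q\le\frac15\log_2d$ examples and queries. Give it $q$ unlabeled sample points at the start, and count each label as a query. Once these points and its random bits are fixed, it is a decision tree with fewer than $2^q$ query nodes.

The yes-instance is $\mathcal D=N(0,I_d)$ and $f=\operatorname{sign}\langle w,\cdot\rangle$, with $w\sim N(0,I_d)$.

For the no-instance, let $N=d^2$ and $\tau=d^{-1/4}$. Draw independent $w,x_1,\dots,x_N\sim N(0,I_d)$ and $\zeta_1,\dots,\zeta_N\sim N(0,1)$. Put $u_i=x_i/|x_i|$. Let $\mathcal D$ be uniform on the $x_i$, and define
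$$f(u)=\operatorname{sign}\Big(\langle w,u\rangle+\sum_{i=1}^N(\zeta_i-\langle w,u_i\rangle)\langle u_i,u\rangle\,\mathbf 1\{|\langle u_i,u\rangle|>\tau|u|\}\Big).$$
For any $u$ independent of $u_i$, the $i$th indicator equals one with probability at most $2e^{-\sqrt d/2}$. So with probability $1-o(1)$, we have $|\langle u_i,u_j\rangle|\le\tau$ for all $i\ne j$. In that case $f(x_i)=\operatorname{sign}\zeta_i$ for every $i$. These are independent random signs on $d^2$ points. By the Vapnik–Chervonenkis bound, the instance is $\varepsilon$-far with probability $1-o(1)$.

The sampled indices are distinct with probability $1-o(1)$, and by symmetry we may take them to be $1,\dots,q$. Condition on the tester's random bits and on $x_1,\dots,x_q$, whose directions we may assume to have pairwise inner products at most $\tau$ in absolute value. Define
$$w'=w+\sum_{i\le q}(\zeta_i-\langle w,u_i\rangle)u_i,\qquad T=\sum_{i\le q}u_iu_i^\top .$$
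The vector $w'$ is a centered Gaussian with covariance $I+T^2-T\succeq\frac34I$. The nonzero eigenvalues of $T$ are within $q\tau$ of one. Hence the law of $w'$ is within $O(q^2\tau)=o(1)$ of $N(0,I_d)$ in total variation.

At the origin, $f$ and $\operatorname{sign}\langle w',\cdot\rangle$ agree. Both are invariant under positive scaling, so we may take all nodes $u$ to be unit vectors. With probability $1-o(1)$, no indicator with $i>q$ is active at any node, and $|\zeta_i-\langle w,u_i\rangle|\le\log d$ for all $i\le q$. The argument of the sign in $f(u)$ then differs from $\langle w',u\rangle$ by at most $q\tau\log d$ at every node.

The probability that some node has $|\langle w',u\rangle|\le q\tau\log d$ is $O(2^qq\tau\log d)=o(1)$. So with probability $1-o(1)$, the tester receives exactly the answers of $\operatorname{sign}\langle w',\cdot\rangle$. Its acceptance probabilities on the two random instances differ by $o(1)$, contradicting Definition 2.1. ∎

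## F Proof of Proposition 3.6

**Queries.** Treating abstention as rejection gives a robust tester, so the lower bound of Theorem 3.5 applies.

For the upper bound, first run Algorithm 2 on self-generated Gaussian points labeled by queries, and reject if it rejects. Otherwise run it on examples from $\mathcal D$. Accept if this second run accepts, and abstain if it does not. Each run errs with probability at most $0.1$, which gives all the required guarantees.

**Examples.** Testing by learning uses $O(d)$ examples and never abstains. For the lower bound, let $n\le d/100$ and compare two laws with uniform labels $y$.

In the first, $x\sim N(0,I_d)$ is independent of $y$. For $n$ examples, this is the total variation limit of Gaussian instances in which $f$ takes independent random signs on the cells of a partition into $N\to\infty$ cells of equal mass. The correlation of such an $f$ with a fixed halfspace has mean zero and variance at most $1/N$. Halfspaces are totally bounded in $L^1(N(0,I_d))$, so these instances are $\varepsilon$-far with probability tending to one. The tester must therefore reject the first law with probability at least $2/3$.

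In the second, $x=\sigma yw+(I-ww^\top)g$, where $\sigma>0$, $g\sim N(0,I_d)$, and $w$ is a uniform unit vector shared by all examples. The labels are given by a halfspace, so the tester may reject with probability at most $1/3$.

Given the label vector $\mathbf y$, both laws are invariant under a common rotation of all points. It therefore suffices to compare their Gram matrices. These are $W_d$ and $\sigma^2\mathbf y\mathbf y^\top+W_{d-1}$, where $W_k$ is an $n\times n$ Wishart matrix with $k$ degrees of freedom. Since $W_{d-1}$ has a density, the second converges to $W_{d-1}$ in total variation as $\sigma\to0$.

The density ratio of $W_d$ to $W_{d-1}$ is proportional to $\sqrt{\det W}$. Moreover, $\det W_{d-1}$ is a product of independent $\chi_j^2$ variables for $d-n\le j\le d-1$ (Muirhead, 1982). Using $(\mathbb E\chi_j)^2\ge j-1$, we obtain
$$\chi^2(W_d\,\|\,W_{d-1})\le\prod_{j=d-n}^{d-1}\frac j{j-1}-1=\frac n{d-n-1}.$$
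For small $\sigma$ and large $d$, the two laws are thus within $0.1$ in total variation. This contradicts the required rejection probabilities. ∎
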